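\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}

\newenvironment{proof}{\noindent{\bf Proof:}}{\hfill$\Box$\par\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\Tb}{\mathbb{T}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Zb}{\mathbb{Z}}
\newcommand{\mr}[1]{\mathrm{#1}}

\title{\bf An elementary proof of spectral recovery by the
Christoffel--Darboux kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The method of Korda, Putinar and Mezi\'c for computing Koopman spectra rests on
the following result. If Lebesgue measure is added to a finite positive measure
on the unit circle, then the Christoffel--Darboux kernel of the sum recovers, in
the limit, every atom of the original measure and, almost everywhere, its
density. They deduce the statement about the density from the theorem of
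M\'at\'e, Nevai and Totik. We give a direct proof. Two applications of the
Cauchy--Schwarz inequality, a comparison device due to Nevai, bound the estimator
above and below in terms of Fej\'er means, and Lebesgue's differentiation theorem
shows that the two bounds have the same limit. No complex analysis and no theory
of orthogonal polynomials is used. Separately, for measures satisfying Szeg\H o's
condition, we give a short proof of the M\'at\'e--Nevai--Totik theorem itself,
based on Cauchy's formula.
\end{abstract}

\section{Introduction}
An invertible measure-preserving dynamical system can be studied through its
Koopman operator, the unitary operator that composes observables with the
dynamics. Each observable has a spectral measure $\mu$ on the unit circle, whose
moments are autocorrelations and can be estimated from data. Korda, Putinar and
Mezi\'c~\cite{KPM} form from these moments the Christoffel--Darboux (CD) kernel
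of $\mu$ plus Lebesgue measure. Their main convergence
result~\cite[Theorems~1 and~2]{KPM} says that this kernel recovers the atoms and
the density of $\mu$, with no assumption on $\mu$ beyond positivity and
finiteness.

The statement about atoms is classical. The difficult statement concerns the
density, and it is obtained in~\cite{KPM} by quoting the theorem of M\'at\'e,
Nevai and Totik~\cite{MNT} on measures whose density has an integrable logarithm.
Simon~\cite[Section~17]{Simon} asked for a simpler proof of that theorem.
Totik~\cite{Totik} later sharpened its pointwise form. The simplest earlier proof
known to us is due to Bessonov~\cite{Bessonov}. It combines the Szeg\H o
function, the Schur algorithm, Khrushchev's formula, the entropy formula of
Bessonov and Denisov~\cite{BD}, and an inequality for zero-free polynomials.

This article proves the convergence result of~\cite{KPM}, in full generality,
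with none of these tools. Lebesgue measure is added in~\cite{KPM} to make the
moment matrix invertible, but it also makes the \emph{reciprocal} of the density
bounded. The CD kernel can then be compared directly with the Dirichlet kernel.
Each of the two kernels reproduces the other, and the Cauchy--Schwarz inequality
turns these two identities into matching upper and lower bounds. Beyond basic
integration theory, only Lebesgue's differentiation theorem is quoted. The proof
is complete at the end of Section~\ref{sec:rec}.

Section~\ref{sec:mnt} is a supplement on the unmodified kernel. Under Szeg\H o's
condition it proves the M\'at\'e--Nevai--Totik theorem, in the pointwise form
of~\cite[Theorem~1]{Bessonov}. One variant of Cauchy's formula there takes the
place of the Schur algorithm, Khrushchev's formula and the entropy formula.

The ingredients of Section~\ref{sec:rec} are old. The upper bound by a Fej\'er
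mean is that of M\'at\'e and Nevai~\cite{MN}. The Cauchy--Schwarz comparison of
the kernels of two measures $d\alpha$ and $g\,d\alpha$, through averages of $g$
and $1/g$, was developed on the real line by Nevai~\cite[Section~6.2]{Nevai}; see
also~\cite{BLS}. Our contribution in that section is the observation that, for
the modified kernel, this comparison settles the problem for every $\mu$, whatever
its singular part. The sources of Section~\ref{sec:mnt} are described in
Remark~\ref{rem:credit}. The further results of~\cite{KPM}, on weak
approximation, spectral projections and dynamic mode decomposition, are not
treated here.

\section{Problem statement}
We identify the unit circle $\Tb$ with $\Rb/\Zb$ through $z=e^{i2\pi t}$. Thus
$dt$ has total mass one and $|t|$ means the distance from $t$ to $\Zb$. Unmarked
integrals are over $\Tb$. Throughout,
\[
n=N+1,\qquad s=e^{i2\pi\theta}.
\]

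\subsection{The spectral measure}
Let $\mu$ be a finite positive Borel measure on $\Tb$ with moments
$m_k=\int z^k\,d\mu$. In the application, $\mu$ is the spectral measure of an
observable $f$ for the Koopman operator $U$, so that $m_k=\langle U^kf,f\rangle$;
this plays no role in the proofs. Write
\[
d\mu=\rho\,dt+d\mu_{\mr s},
\]
where $0\le\rho<\infty$ and the singular part $\mu_{\mr s}$ may have both atomic
and singular continuous components. The modified measure and its density are
\[
d\tilde\mu=d\mu+dt,\qquad \tilde\rho=\rho+1 .
\]

\subsection{Christoffel--Darboux kernel}
With $\psi_N(z)=[1,z,\ldots,z^N]^\top$, the matrix
$\tilde{\mathbf M}_N=\int\psi_N\psi_N^H\,d\tilde\mu=(m_{j-k})_{j,k=0}^N+I$ is
positive definite. The kernel used in~\cite{KPM} is
\[
\tilde K_N(z,s)=\psi_N(s)^H\,\tilde{\mathbf M}_N^{-1}\,\psi_N(z).
\]
Any polynomial of degree at most $N$ can be written as $p=c^H\psi_N$, and so
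\begin{equation}\label{eq:rep}
\int p(z)\,\overline{\tilde K_N(z,s)}\,d\tilde\mu(z)
=c^H\tilde{\mathbf M}_N\tilde{\mathbf M}_N^{-1}\psi_N(s)=p(s).
\end{equation}
The task is to recover $\mu(\{s\})$ and $\rho(\theta)$ from the numbers
$\tilde K_N(s,s)$ as $N\to\infty$.

\section{Reconstruction of $\mu$}\label{sec:rec}
In this section we recall the convergence of Fej\'er means, bound the CD kernel by
such means, and read off the two limits.

\subsection{Fej\'er means}
The Dirichlet kernel $v(z)=\sum_{k=0}^N(\bar sz)^k$ satisfies
\begin{equation}\label{eq:dir}
v(s)=n,\qquad \int p\,\bar v\,dt=p(s)\quad\text{whenever }\deg p\le N.
\end{equation}
The Fej\'er mean of a finite real measure $d\eta=g\,dt+d\eta_{\mr s}$, with
$\eta_{\mr s}$ singular, is
\[
\sigma_N[\eta](\theta)=\frac1n\int|v|^2\,d\eta=\int G_n(t-\theta)\,d\eta(t),
\qquad G_n(t)=\frac{\sin^2\pi nt}{n\sin^2\pi t}.
\]
An integrable function $g$ is identified with $g\,dt$. We call $\theta$ a
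\emph{Lebesgue point} of $\eta$ if $g(\theta)$ is finite and
\[
\Phi(h):=\int_{|t-\theta|\le h}\big(|g(t)-g(\theta)|\,dt+d|\eta_{\mr s}|(t)\big)
=o(h)\quad\text{as }h\to0.
\]
Lebesgue's differentiation theorem~\cite[Chapter~7]{Rudin} states that almost
every $\theta$ is such a point. The following textbook consequence is proved here
to keep the argument self-contained.

\begin{proposition}[Fej\'er--Lebesgue]\label{prop:leb}
Let $k_n$ satisfy $\int k_n\,dt=1$ and $0\le k_n(t)\le Cn(1+n|t|)^{-2}$, with $C$
independent of $n$. Then $\int k_n(t-\theta)\,d\eta(t)\to g(\theta)$ at every
Lebesgue point $\theta$ of $\eta$. In particular,
$\sigma_N[\eta](\theta)\to g(\theta)$ at these points.
\end{proposition}
\begin{proof}
Since $(1+n|t|)^{-2}=\int_{n|t|}^\infty2(1+x)^{-3}\,dx$, Tonelli's theorem gives
\[
\Big|\int k_n(t-\theta)\,d\eta(t)-g(\theta)\Big|
\le 2C\int_0^\infty\frac{n\,\Phi(x/n)}{(1+x)^3}\,dx .
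\]
The integrand tends to zero for each $x>0$. As $\Phi(h)/h$ is bounded on
$(0,\infty)$, the integrand is at most a constant times $x(1+x)^{-3}$, and
dominated convergence applies. Finally, $G_n(t)\le\min\{n,1/(4n|t|^2)\}$, so $G_n$
satisfies the hypothesis with $C=3$.
\end{proof}

\subsection{Bounds on the CD kernel}
Both limits come from the next estimate.

\begin{proposition}[Two-sided bound]\label{prop:bound}
For every $N\ge0$ and every $\theta$,
\begin{equation}\label{eq:bound}
\frac{1}{\sigma_N[1/\tilde\rho](\theta)}\;\le\;\frac{n}{\tilde K_N(s,s)}
\;\le\;\sigma_N[\tilde\mu](\theta).
\end{equation}
\end{proposition}
\begin{proof}
Put $q=\tilde K_N(\cdot,s)$ and $K=q(s)>0$. By~\eqref{eq:rep},
$\int|q|^2\,d\tilde\mu=K$. Apply~\eqref{eq:rep} to $v$ and~\eqref{eq:dir} to $q$.
The Cauchy--Schwarz inequality gives
\begin{align}
n^2&=\Big|\int v\,\bar q\,d\tilde\mu\Big|^2
\le\int|q|^2\,d\tilde\mu\int|v|^2\,d\tilde\mu
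=Kn\,\sigma_N[\tilde\mu](\theta),\label{eq:cs1}\\
K^2&=\Big|\int q\,\bar v\,dt\Big|^2
\le\int|q|^2\tilde\rho\,dt\int\frac{|v|^2}{\tilde\rho}\,dt
\le Kn\,\sigma_N[1/\tilde\rho](\theta),\label{eq:cs2}
\end{align}
where the last step uses $\tilde\rho\,dt\le d\tilde\mu$. Divide both lines by $Kn$.
\end{proof}

\subsection{Recovery of the atoms and the density}
The next two statements are Theorems~1 and~2 of~\cite{KPM}. The second also
specifies a set of full measure on which convergence holds.

\begin{theorem}[Point spectrum]\label{thm:atoms}
For every finite positive measure $\mu$ on $\Tb$ and every $\theta\in[0,1]$,
\[
\lim_{N\to\infty}\Big[\frac1{\tilde K_N(e^{i2\pi\theta},e^{i2\pi\theta})}
-\frac1{N+1}\Big]=\mu(\{e^{i2\pi\theta}\}).
\]
\end{theorem}
\begin{proof}
With $q$ and $K$ as above, $K=\int|q|^2\,d\tilde\mu\ge K^2\mu(\{s\})$. Together
with~\eqref{eq:cs1} this gives
\[
\mu(\{s\})\le\frac1K\le\int|v/n|^2\,d\tilde\mu .
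\]
The functions $|v/n|^2$ are bounded by one and tend pointwise to the indicator of
$\{s\}$. Hence the right side tends to $\tilde\mu(\{s\})=\mu(\{s\})$.
\end{proof}

\begin{theorem}[Density]\label{thm:density}
For every finite positive measure $\mu$ on $\Tb$,
\[
\lim_{N\to\infty}\Big[\frac{N+1}{\tilde K_N(e^{i2\pi\theta},e^{i2\pi\theta})}
-1\Big]=\rho(\theta)
\]
at every Lebesgue point $\theta$ of $\mu$, and hence for almost every
$\theta\in[0,1]$.
\end{theorem}
\begin{proof}
A Lebesgue point of $\mu$ is one of $\tilde\mu$. It is also one of the bounded
function $1/\tilde\rho$, because $x\mapsto1/(1+x)$ is $1$-Lipschitz on
$[0,\infty)$. By Proposition~\ref{prop:leb}, both outer terms
of~\eqref{eq:bound} tend to $\tilde\rho(\theta)=\rho(\theta)+1$.
\end{proof}

\begin{remark}[Error for finite $N$]
Let $\zeta_N(\theta)$ be the bracket in Theorem~\ref{thm:density}, and let
$\varepsilon_N$ be the Fej\'er mean at $\theta$ of
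$|\rho-\rho(\theta)|\,dt+d\mu_{\mr s}$. Since $\tilde\rho\ge1$, we have
$\tilde\rho(\theta)/\tilde\rho(t)\le1+|\rho(t)-\rho(\theta)|$. So the left side
of~\eqref{eq:bound} is at least $\tilde\rho(\theta)/(1+\varepsilon_N)$, while the
right side is at most $\tilde\rho(\theta)+\varepsilon_N$. Thus, for every $N$,
\[
-(1+\rho(\theta))\,\varepsilon_N\le\zeta_N(\theta)-\rho(\theta)\le\varepsilon_N .
\]
\end{remark}

\section{Relation to the M\'at\'e--Nevai--Totik theorem}\label{sec:mnt}
In this section we prove the theorem quoted in~\cite{KPM}; nothing above depends
on it. We now assume \emph{Szeg\H o's condition} $\log\rho\in L_1(dt)$. Then
$\rho>0$ almost everywhere, so the moment matrices of $\mu$ itself are positive
definite. The corresponding kernel $K_N$ satisfies~\eqref{eq:rep} with $\mu$ in
place of $\tilde\mu$, and~\eqref{eq:cs1} carries over unchanged. Since $1/\rho$
need not be integrable, we need a substitute for~\eqref{eq:cs2}.

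\subsection{A bound by Poisson means}
For $0<r<1$ set
\[
P_r[g]=\int g\,\frac{1-r^2}{|1-rz|^2}\,dt,\qquad
A_r=P_r[\rho],\qquad B_r=\exp P_r[\log\rho].
\]
We use two standard facts about the Hardy space $H^2$~\cite[Chapter~17]{Rudin}.
First, the boundary function of any $F\in H^2$ has no negative frequencies, and
\begin{equation}\label{eq:cauchy}
F(r)=\int\frac{F}{1-r\bar z}\,dt=P_r[F].
\end{equation}
Second, the Szeg\H o function
$D(w)=\exp\big(\frac12\int\frac{z+w}{z-w}\log\rho\,dt\big)$ lies in $H^2$ and
satisfies $|D|^2=\rho$ almost everywhere on $\Tb$. By its definition,
$|D(r)|^2=B_r$.

\begin{proposition}\label{prop:szego}
If $\log\rho\in L_1(dt)$, then for all $N\ge0$ and $0<r<1$,
\begin{equation}\label{eq:szego}
K_N(1,1)\le
\frac{\Big(\sqrt{1-r^{2n}}+2\sqrt{A_r/B_r-1}\Big)^2}{r^N(1-r^2)\,B_r}.
\end{equation}
\end{proposition}
\begin{proof}
Multiply $D$ by a unimodular constant so that $\beta:=D(r)=\sqrt{B_r}$. Put
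$u=\bar D/D$ on $\Tb$ and $\|g\|^2=P_r[|g|^2]$. If $\deg p\le N$, then
$\bar z^np\,\bar D/(1-r\bar z)$ has only strictly negative frequencies, so its
integral is zero. Therefore~\eqref{eq:cauchy} with $F=pD$ can be written as
\begin{equation}\label{eq:key}
\beta\,p(r)=\int pD\;\frac{1-r^n\bar z^nu}{1-r\bar z}\,dt ,
\end{equation}
and the Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:interior}
B_r\,|p(r)|^2\le\frac{\|1-r^n\bar z^nu\|^2}{1-r^2}\int|p|^2\,d\mu .
\end{equation}
Expanding the squares and using~\eqref{eq:cauchy} for $z^n$ and $D$, we find
\[
\|1-r^n\bar z^n\|^2=1-r^{2n},\qquad \|D-\beta\|^2=A_r-B_r .
\]
Also $\beta(1-u)=(\beta-\bar D)+u(D-\beta)$ and $|u|=1$, so
$\|1-u\|\le2\|D-\beta\|/\beta$. By the triangle inequality,
\begin{equation}\label{eq:norm}
\|1-r^n\bar z^nu\|\le\sqrt{1-r^{2n}}+2\sqrt{A_r/B_r-1}.
\end{equation}

Now obtain $p$ from $K_N(\cdot,1)$ by replacing each linear factor $z-w$ with
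$|w|<1$ by $1-\bar wz$. The modulus on $\Tb$ does not change, so
$|p(1)|=\int|p|^2\,d\mu=K_N(1,1)$. The polynomial $p$ is a constant times a
product of at most $N$ factors $1-bz$ with $|b|\le1$, and each of them satisfies
\[
|1-br|^2-r|1-b|^2=(1-r)(1-r|b|^2)\ge0 .
\]
Hence $|p(r)|^2\ge r^NK_N(1,1)^2$. Inserting this and~\eqref{eq:norm}
into~\eqref{eq:interior} gives~\eqref{eq:szego}.
\end{proof}

\subsection{Recovery of the density from the unmodified kernel}

\begin{theorem}[M\'at\'e--Nevai--Totik]\label{thm:mnt}
Let $\mu$ be a finite positive measure on $\Tb$ with $\log\rho\in L_1(dt)$. Then
\[
\lim_{N\to\infty}\frac{N+1}{K_N(e^{i2\pi\theta},e^{i2\pi\theta})}=\rho(\theta)
\]
at every common Lebesgue point $\theta$ of $\mu$ and $\log\rho$, and hence almost
everywhere.
\end{theorem}
\begin{proof}
Rotate so that $\theta=0$, and note that $0<\rho(0)<\infty$. By~\eqref{eq:cs1}
for $\mu$ and Proposition~\ref{prop:leb},
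$\liminf_{N\to\infty}K_N(1,1)/n\ge1/\rho(0)$.

For the other direction, fix $a>0$ and take $r=e^{-a/n}$. We have
$1-r^2\le2a/n$, $1-r\ge ae^{-a}/n$ and $|1-rz|^2\ge(1-r)^2+16e^{-a}|t|^2$. So
these Poisson kernels satisfy the hypothesis of Proposition~\ref{prop:leb}, with
$C$ depending only on $a$. Applying that proposition to $\rho$ and to $\log\rho$
shows that $A_r$ and $B_r$ both tend to $\rho(0)$. Since $r^{2n}=e^{-2a}$,
$r^N\to e^{-a}$ and $n(1-r^2)\to2a$, the bound~\eqref{eq:szego} gives
\[
\limsup_{N\to\infty}\frac{K_N(1,1)}{n}
\le\frac{1-e^{-2a}}{2a\,e^{-a}\rho(0)}=\frac{\sinh a}{a}\cdot\frac1{\rho(0)} .
\]
Let $a\to0$.
\end{proof}

\begin{remark}[Sources]\label{rem:credit}
The passage from an interior point to the circle by means of a zero-free
polynomial is due to M\'at\'e and Nevai~\cite{MN}. Working at distance about
$a/n$ and then letting $a\to0$ follows Bessonov~\cite{Bessonov}. The quantity
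$\log(A_r/B_r)$ is the entropy function of $\rho\,dt$ in the sense of~\cite{BD}.
It is used to control the phase of zero-free polynomials in~\cite[Section~3]{BN}.
The step we believe to be new is the use of~\eqref{eq:key}. This identity imitates
the Christoffel--Darboux formula, with $1/D$ in place of the reversed orthonormal
polynomial.
\end{remark}

\section{Conclusion}
For an arbitrary finite positive measure on the circle, recovery of the atoms and
the density from the modified CD kernel follows from the two
inequalities~\eqref{eq:cs1} and~\eqref{eq:cs2} and the convergence of Fej\'er
means. The same inequalities bound the error for finitely many exact moments. If
the modification is dropped and Szeg\H o's condition is assumed, the density is
still recovered, with the identity~\eqref{eq:key} taking over the role of the
Dirichlet kernel in~\eqref{eq:cs2}.

\begin{thebibliography}{99}\small

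\bibitem{Bessonov} R.~V.~Bessonov. Entropy function and orthogonal polynomials.
arXiv:2104.11196, 2021.

\bibitem{BD} R.~Bessonov and S.~Denisov. Zero sets, entropy, and pointwise
asymptotics of orthogonal polynomials. arXiv:1911.11280, 2019.

\bibitem{BN} R.~Bessonov and A.~Nicolau. From local to global asymptotic
behaviour of orthogonal polynomials. arXiv:2606.04640, 2026.

\bibitem{BLS} J.~Breuer, Y.~Last, and B.~Simon. The Nevai condition.
\emph{Constr. Approx.}, 32:221--254, 2010.

\bibitem{KPM} M.~Korda, M.~Putinar, and I.~Mezi\'c. Data-driven spectral analysis
of the Koopman operator. \emph{Appl. Comput. Harmon. Anal.}, 48:599--629, 2020.
arXiv:1710.06532.

\bibitem{MN} A.~M\'at\'e and P.~Nevai. Bernstein's inequality in $L^p$ for
$0<p<1$ and $(C,1)$ bounds for orthogonal polynomials. \emph{Ann. of Math.},
111:145--154, 1980.

\bibitem{MNT} A.~M\'at\'e, P.~Nevai, and V.~Totik. Szeg\H o's extremum problem on
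the unit circle. \emph{Ann. of Math.}, 134:433--453, 1991.

\bibitem{Nevai} P.~Nevai. Orthogonal polynomials. \emph{Mem. Amer. Math. Soc.},
18(213), 1979.

\bibitem{Rudin} W.~Rudin. \emph{Real and Complex Analysis}. McGraw-Hill, third
edition, 1987.

\bibitem{Simon} B.~Simon. The Christoffel--Darboux kernel. arXiv:0806.1528, 2008.

\bibitem{Totik} V.~Totik. Universality under Szeg\H o's condition.
\emph{Canad. Math. Bull.}, 59:211--224, 2016.

\end{thebibliography}
\end{document}
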